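# The Price of Calm: Loss Tolerance and Fund Runs among AI Investors without a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a better learning algorithm can keep AI investors from running on a sound fund. In a repeated mutual fund redemption game with default risk, each of $A$ investors is an arbitrary algorithm that sees only its own payoffs, shares no calendar with the others, and is replaced after $n$ periods on average. An algorithm's *loss tolerance* bounds how many more times, in expectation and after any history, it stays in a fund that has become unprofitable by a fixed margin. For large $A$ and $n$ and rounded payouts, there is a threshold tolerance of $\min\{A,n^{1/3}\}$, up to logarithmic factors. Below it, every mix of algorithms redeems almost always in the long run, at any fundamental for which a run is an equilibrium by more than that margin. Above it, an explicit algorithm selects the efficient equilibrium. With exact payouts, the threshold has order $A\log n$ when $A\le n^{1/7}$. A lone investor needs a tolerance of only order $\log n$, and a public timing signal makes this enough for the market as well.

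**Keywords:** artificial intelligence; financial stability; coordination games; equilibrium selection; bandit learning.

**JEL classifications:** G01, G23, C73, D83.

## I. Introduction

An institution that hands its investment decisions to an algorithm will want that algorithm to stop losing money quickly when an investment turns bad. In a market prone to runs, however, whether an investment is bad depends on what the other algorithms do. This paper shows that a tight limit on individual losses can, by itself, determine the equilibrium of the whole market.

Our starting point is Anand, Kazinnik, Leonello, and Panetti (2026), who place Q-learning algorithms and large language models (LLMs) in a mutual fund redemption game. They prove that Q-learners with geometrically decaying exploration eventually redeem forever, and attribute this to a learning bias, the hot stove effect. They conclude that the architecture of an AI system determines which equilibrium emerges. This raises a question that no study of particular algorithms can settle. Would a sufficiently good learner avoid the run?

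We answer it for all algorithms that learn from their own payoffs, in a market with turnover and no common calendar. There are $A$ investors, each with an expected lifetime of $n$ periods. We place no limit on memory or computation, and investors may use different algorithms. We summarize an algorithm by its loss tolerance $\rho$, a bound on the expected number of further stays once the fund becomes unprofitable by a fixed margin. We obtain three results for large $A$ and $n$.

First, low tolerance selects the run, whatever the architecture. Suppose payouts are rounded and $\rho$ is below a small multiple of $\min\{A,n^{1/3}\}$. Then the long-run share of investors who stay is at most $3\rho/n$ at every fundamental for which the run is an equilibrium by more than the margin. The conclusion also holds with exact payouts if $\rho$ is below a small multiple of $A\log n$ and $A\rho^5\le n^{1-\kappa}$ for a fixed $\kappa>0$. It holds however large the gains from staying together are. It covers algorithms that, on their own, almost never leave a profitable fund.

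Second, the threshold is nearly exact. Once $\rho$ exceeds a large multiple of $\min\{A\log n,\ n^{1/3}(\log n)^6\}$, an algorithm that does not know the fundamental selects the efficient equilibrium. The two results match up to logarithmic factors with rounded payouts. With exact payouts they match up to a constant factor when $A\le n^{1/7}$.

Third, the obstacle is timing. If investors observe a periodic public signal, even one with no economic content, tolerance of order $\log n$ suffices in a market of any size.

The mechanism is an asymmetry in what investors see. Those who stay together experience the same defaults, so about $\rho$ badly timed defaults can disperse them all. Once dispersed, they try the fund on different dates and have little experience in common. With rounded payouts, bringing them back together takes about $\min\{A,n/\rho^2\}$ separate coincidences. The cube root is where $\rho$ and $n/\rho^2$ balance.

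**Outline.** Section II discusses earlier work. Section III describes the game and Section IV the algorithms. Section V shows that low tolerance leads to runs, and Section VI studies two treatments. Section VII concludes. All proofs are in the appendices.

## II. Related Literature

The paper belongs first to the literature on AI and financial stability. The formal results of Anand et al. (2026) concern variants of one update rule. Their lock-in result holds even for a single investor, and even when staying is dominant. Ours is collective, and survives when the individual bias is made negligible. Fu et al. (2026) and Ross et al. (2026) report experiments in which individually protective or capable LLM agents form fragile systems. We give conditions under which no choice of model can prevent such fragility.

Our mechanism has antecedents in work on algorithmic cooperation. Compte (2023), the closest, observes that Q-learners leave a bad outcome only through simultaneous experimentation, and shows numerically that lenient rules help. Correlated play also drives the results of Hansen et al. (2021) and Banchio and Mantegazza (2025). Boursier and Perchet (2019) show how much multiplayer bandit algorithms gain from synchronization. We bound how much synchronization *any* algorithms can achieve at a given exposure to losses.

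Theories of equilibrium selection usually specify either an information structure, as in global games (Carlsson and van Damme, 1993; Goldstein and Pauzner, 2005), or a learning rule (Kandori et al., 1993; Young, 1993; Kasa, 2004). Other work designs rules that select desirable equilibria (Pradelski and Young, 2012; Wang and Wu, 2026). We assume only a performance guarantee. To our knowledge, neither a selection theorem of this kind for run games nor the cube-root threshold has appeared before. Our comparison of entry and exit times is in the spirit of Ellison (2000), and learning with turnover goes back at least to Fudenberg and Levine (1993).

Finally, we borrow several tools. Loss tolerance is a form of regret against one designated action (see Lattimore, 2015). Our change of measure is in the tradition of Lorden (1971) and Lai and Robbins (1985), and our buffer rule is the CUSUM rule of Page (1954). Benjamini et al. (2005) use the fact that algorithms which rarely read the same input behave almost independently, and Lemma A2 extends their two-copy argument to many copies. Lemma A3 uses the standard parallel repetition argument for interactive proofs (Goldreich, 1999). The coalescing walks in Theorem 2 come from Pollard (1978). Dinur et al. (2018) and Boyle et al. (2022) use such walks to synchronize parties who read shifted copies of a random string. We prove the versions we need.

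## III. Theoretical Framework

The stage game is that of Chen et al. (2010), with default risk as in Anand et al. (2026). It is played afresh at dates $t=1,2,\dots$ by the holders of $A$ active accounts. An investor who redeems receives $1$. If $k_t$ investors stay, each receives

$$Y_t=Z_t\,U(k_t/A). \tag{1}$$

The indicators $Z_t$ are independent across dates, with $\Pr(Z_t=1)=\theta\in(0,1)$. We call $\theta$ the fundamental and $Z_t=0$ a default. In the mutual fund model,

$$U(x)=R\,\frac{1-a(1+\lambda)(1-x)}{1-a(1-x)}, \tag{2}$$

where $\lambda$ measures illiquidity, $a$ is the fraction of shares held by active investors, and $a(1+\lambda)<1$. We assume only that $U:[0,1]\to(0,R]$ is nondecreasing and continuous at $0$ and $1$, with $U(1)=R>1$.

Payouts are *coarse* if $U$ is constant on a neighborhood of $0$. Rounding (2) to the nearest cent gives coarse payouts, provided $U(0)$ does not round to zero and neither endpoint is a tie. So does any model in which the fund pays a fixed recovery value when enough investors leave.

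Let $\underline\theta=1/U(1)$ and $\overline\theta=1/U(0)$. Redeeming is dominant below $\underline\theta$, and staying is dominant above $\overline\theta$. In between, for large $A$, both all-stay and all-redeem are equilibria. Efficiency requires staying when $\theta>\underline\theta$ and redeeming when $\theta<\underline\theta$.

We add turnover. At the start of each date, the investor in each account is independently replaced with probability $1/n$ by one with an empty history. Replacement can represent a new client or the redeployment of a system.

The *state* is the list of the current investors' histories. Our outcome measure is the expected share of stays over a horizon $H$,

$$\sigma_H=\frac1{AH}\sum_{t=1}^H\mathbb E[k_t]. \tag{3}$$

## IV. AI Investors

### A. Algorithms and loss tolerance

An *algorithm* maps an investor's own actions and payoffs since entry to a probability of staying. Investors randomize independently. Each account has an algorithm, which all its successive investors use, and accounts may differ.

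An algorithm may be designed with knowledge of $\theta$, $U$, $A$, $n$ and the other algorithms. It may be a Q-table, a neural network, or an LLM prompted with its own record. It knows its own age, but not the calendar date, and it learns nothing about the fund on a date when it redeems.

Fix a margin $\Delta\in(0,1)$. An *environment* specifies, after each history, a distribution on $[0,R]$ for the payoff from staying. It is *losing* if each of these distributions has mean at most $1-\Delta$.

**Definition 1:** *An algorithm has loss tolerance $\rho\ge1$ if, after any history it can generate and in any losing environment, the expected number of dates on which it stays before being replaced is at most $\rho$.*

Each such stay costs between $\Delta$ and $1$ in expectation. Tolerance is therefore a stop-loss guarantee, and it concerns the algorithm in isolation.

### B. Two examples

A *buffer rule* keeps a number $X\in[0,h]$, initially $h$. It stays if $X>0$, and also on certain *scheduled* dates, which represent exploration. After each stay it replaces $X$ by $\min\{h,(X+Y_t-1)^+\}$.

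**Proposition 1:**

*(i) Suppose that after any history a buffer rule has at most $V$ further scheduled dates in expectation. Then its expected further loss relative to redeeming is at most $h+1+V$ in every environment, and it has tolerance $(h+1+V)/\Delta$.*

*(ii) Consider Q-learning with the redeem value fixed at $1$, an initial stay value in $[0,R]$, learning rate $\alpha$, exploration probability $\beta^{\mathrm{age}}$, and ties resolved by redeeming. It has tolerance $[(R-1)/\alpha+1+1/(1-\beta)]/\Delta$.*

*(iii) The buffer rule with no scheduled dates and $h=R^2\log n/(4\Delta)$ has tolerance $O(\log n)$. In any environment whose means are all at least $1+\Delta$, the probability that it ever redeems is at most $1/n$.*

Part (iii) is the individual benchmark. With logarithmic tolerance, an investor can leave bad funds promptly and almost never leave good ones. The hot stove effect of Denrell and March (2001) is then negligible.

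## V. Baseline results: Runs under low tolerance

**Theorem 1:** *Fix $U$, $\Delta$, $\kappa\in(0,1)$, and $\theta\in(0,1)$ with $\theta U(0)<1-\Delta$. There are positive constants $c,C,A_0,n_0$ with the following property. Let $A\ge A_0$ and $n\ge n_0$, and let every account use an algorithm with tolerance $\rho$. Suppose that either*

*(a) $\rho\le cA\log n$ and $A\rho^5\le n^{1-\kappa}$; or*

*(b) payouts are coarse and $\rho\le c\min\{A,n^{1/3}\}$.*

*Then, from every initial state,*

$$\sigma_H\le\frac{3\rho}{n}\qquad\text{for all }H\ge n^3e^{C\rho}. \tag{4}$$

Every $\theta<\overline\theta$ satisfies the hypothesis for a small enough margin. The result thus reaches across the whole region of multiplicity, including fundamentals at which global games select all-stay. When $\rho=O(\log n)$, the horizon in (4) is polynomial in $n$ and does not grow with $A$.

### A. Why runs start

Call a date *crowded* if more than a small fixed fraction of investors stay. On other dates the fund is unprofitable. If the fund happens to default on every crowded date, all investors face a losing environment, and their tolerance allows only $O(\rho)$ crowded dates per generation.

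The required bad luck therefore has probability at least $e^{-O(\rho)}$, however many investors there are. This also defeats algorithms that leave together and plan to return together. Each return uses up tolerance, and turnover eventually removes the investors who remember the plan.

### B. Why runs last

An investor who entered at a random time stays on any given date of a run with probability at most $\rho/n$. Two such investors, each making about $\rho$ visits, meet with probability at most about $\rho^2/n$.

With coarse payouts, a group of up to about $n/\rho^2$ investors consequently behaves much like an independent sample. A crowd then has probability exponentially small in $\min\{A,n/\rho^2\}$.

With exact payouts, an investor can infer how many others stayed, so algorithms that meet can exchange messages and recruit others. Part (a) allows for every such protocol. Its second condition ensures that meetings are too rare for recruitment to succeed.

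## VI. Treatments

### A. Raising the loss tolerance

**Theorem 2:** *Fix $U$ and $\Delta$. There is a buffer rule, depending only on $n$, $\rho$ and $\Delta$, with the following property. For each $\theta\in(\underline\theta,1)$ there are constants $C,n_0$ such that, if $n\ge n_0$ and*

$$\rho\ge C\min\{A\log n,\ n^{1/3}(\log n)^6\}, \tag{5}$$

*then the rule has tolerance $\rho$, and when all accounts use it,*

$$\liminf_{H\to\infty}\sigma_H\ge1-\frac1n \tag{6}$$

*from every initial state. At any fundamental $\theta'<\underline\theta$, the same rule gives $\limsup_H\sigma_H\le\rho/[(1-\theta'R)n]$.*

For $\rho=o(n)$, the rule is thus asymptotically efficient on both sides of $\underline\theta$. A buffer of order $\rho$ makes calm periods last exponentially long in $\rho$, so it remains to end runs faster than that. In a small market, independent random visits suffice.

In a large market, investors use the defaults themselves to coordinate. Each lets the defaults she has just seen determine the date of her next visit, so two investors who once make the same visit continue together. This sorts the market into about $n^{1/3}$ groups, up to logarithmic factors. A recovery then needs one coincidence per group instead of one per investor.

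Together, the two theorems locate the threshold.

**Corollary 1:** *Fix $\theta\in(\underline\theta,1)$ with $\theta U(0)<1-\Delta$. Let $\rho^*$ be the infimum of the tolerances for which some profile of algorithms and some initial state give $\limsup_H\sigma_H\ge1/2$. There are constants $c,C>0$ such that, for all sufficiently large $A$ and $n$:*

*(i) if $A\le n^{1/7}$, then $cA\log n\le\rho^*\le CA\log n$;*

*(ii) if payouts are coarse, then $c\min\{A,n^{1/3}\}\le\rho^*\le C\min\{A,n^{1/3}\}(\log n)^6$.*

### B. Providing a public signal

The second treatment changes what investors observe.

**Proposition 2:** *Suppose all investors, including those who redeem, observe either (i) a public signal once every $n$ dates, or (ii) each default indicator $Z_t$. Then the conclusions of Theorem 2 hold for every $A$ with (5) replaced by $\rho\ge C\log n$. In case (ii) the rule also depends on $R$.*

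The signal in (i) says nothing about the fund. Yet in a large market with coarse payouts it lowers the required tolerance from about $n^{1/3}$ to $\log n$.

Part (ii) offers a second reading of the synchronous updating and revealed history treatments of Anand et al. (2026). Besides informing investors who have redeemed, both give them a common record on which to time a return. The proposition shows that a suitable algorithm can exploit this record. It does not say that Q-learning does.

## VII. Conclusions

Among investors who learn from their own payoffs and share no clock, a tight enough stop-loss guarantee selects the run. Under the conditions of Theorem 1, changing or diversifying the architecture does not help. A supervisor who tests algorithms one at a time, and demands that each abandon a losing fund quickly, may therefore be enforcing fragility. Greater tolerance or a common occasion to return makes the efficient outcome attainable.

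Three limits should be kept in view. The results are asymptotic, and our constants, which worsen as rounding becomes finer, say nothing about a particular calibration. With exact payouts and $A$ well above $n^{1/6}$, we have not determined the threshold. Finally, Theorem 2 and Proposition 2 show what algorithms can achieve in the long run, but not that competing investors would choose those algorithms.

## Appendix A. Proofs for Sections IV and V

**Proof of Proposition 1.** (i) Let $X$ and $X'$ be the buffer before and after a stay. We use only that both lie in $[0,h]$ and that $X'\le(X+Y-1)^+$. These give

$$1-Y\le X-X'+\mathbf 1\{X'=0\}.$$

After a stay that ends with $X'=0$, the next stay must be scheduled. Summing over stays, the total loss is at most $h+1$ plus the number of scheduled dates. In a losing environment, each stay adds at least $\Delta$ to the expected loss.

(ii) Let $Q$ be the stay value and put $X=(Q-1)^+/\alpha\le(R-1)/\alpha$. After a stay,

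$$(Q'-1)/\alpha=(1-\alpha)(Q-1)/\alpha+Y-1\le X+Y-1.$$

The argument for (i) applies, with exploration dates as scheduled dates and $V=1/(1-\beta)$.

(iii) The tolerance follows from (i). With $\gamma=8\Delta/R^2$, Hoeffding's lemma gives $\mathbb E[e^{-\gamma(Y-1)}\mid\text{past}]\le1$. If the buffer empties, the sum of $Y-1$ since it last equaled $h$ is at most $-h$. From any given starting age, the maximal inequality bounds the probability of such a sum by $e^{-\gamma h}=n^{-2}$. The expected number of starting ages is $n$. □

**Proof of Theorem 1.** Choose $\mu\in(0,1)$ with $\theta U(\mu)\le1-\Delta$. If payouts are coarse, also require $U(\mu)=U(0)$. Assume $A\ge8/\mu$ and write $\delta=1/n$.

A date is *crowded* if $k_t>\mu A$. A *newcomer* is an investor who enters at date $1$ or later. The *capped market* pays $Z_tU(\min\{k_t/A,\mu\})$ in place of (1).

*Two consequences of tolerance.* Consider any market in which the stay payoff has mean at most $1-\Delta$, given the past and all current actions. The capped market is an example. The conditional law of that payoff given one investor's own history defines a losing environment, so Definition 1 applies to her. An account has $L/n$ entrants in $L$ dates on average. Hence, conditional on any past,

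$$\mathbb E[\text{stays of an account in the next }L\text{ dates}]\le\rho(1+L/n). \tag{A1}$$

Next, fix an account and an interval $I$ ending at $t$. Let $b$ be the account's last replacement date in $I$. Its *solo schedule* $\mathcal S$ is the set of dates in $[b,t]$ on which an investor entering at $b$ would stay if she were paid independent copies of $Z_1U(1/A)$. Set $\mathcal S=\emptyset$ if there is no replacement in $I$.

If $p_j$ is her probability of staying at age $j$, tolerance gives $\sum_j(1-\delta)^jp_j\le\rho$. Therefore

$$\Pr(d\in\mathcal S)\le\sum_{b\le d}\delta(1-\delta)^{t-b}p_{d-b}\le\frac\rho n(1-\delta)^{t-d},\qquad \mathbb E|\mathcal S|\le\rho. \tag{A2}$$

The first lemma bounds the probability that a run starts. Put $T=\lceil n\log(8/\mu)\rceil$. In the capped market, let $G$ be the event that every crowded date up to $T$ has a default, and fewer than $\mu A/2$ of the initial investors remain at $T$.

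**Lemma A1:** *There is $C_1=C_1(\theta,\mu)$ such that $\Pr(G)\ge2e^{-C_1\rho}$ from every initial state.*

*Proof.* Let $\mathbb Q$ be the law of the market in which $Z_t$ is set to zero on crowded dates. Bound (A1) holds under $\mathbb Q$. The number $N_c$ of crowded dates up to $T$ thus has $\mathbb Q$-mean at most $\rho(1+T/n)/\mu$. The expected number of initial investors remaining is at most $Ae^{-T/n}\le\mu A/8$.

By Markov's inequality, with $\mathbb Q$-probability at least $1/2$, we have $N_c\le4\rho(1+T/n)/\mu$ and fewer than $\mu A/2$ remain. Any path of replacements, actions and defaults that is possible under $\mathbb Q$ has probability in the capped market equal to $(1-\theta)^{N_c}$ times its $\mathbb Q$-probability. So

$$\Pr(G)\ge\tfrac12(1-\theta)^{4\rho(1+T/n)/\mu}.$$

Since $\rho\ge1$ and $T/n$ is bounded, the claim follows. □

The next two lemmas bound the probability of a recovery. Let $q$ be the supremum, over initial states and dates $t$, of the probability that at least $\mu A/2$ newcomers stay at $t$ in the capped market.

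**Lemma A2:** *Suppose payouts are coarse. Let $B=\lceil16\rho/\mu\rceil$ and $j=\lfloor\min\{\mu A/4,\ \mu n/(16B\rho)\}\rfloor$. Then $q\le2^{-j}$.*

*Proof.* The capped payout is $Z_dU(0)$ at each date $d$, so an account can be simulated without reference to the others. Fix $t$ and $j$ accounts. We examine them in turn, keeping a set $F$ of used dates, initially $\{t\}$.

For the next account, reveal its last replacement date in $[1,t]$. If there is none, leave the account unmarked. Otherwise run the entrant up to $t$, revealing $Z_d$ only when she stays. Stop and *mark* the account if she is about to stay on a date in $F$, or about to stay for the $(B+1)$-th time. Afterward, add the revealed dates to $F$. An account whose newcomer stays at $t$ is marked, and $|F|\le jB$ before each account is examined.

Given everything revealed earlier, the indicators outside $F$ are still independent with mean $\theta$. Until she is stopped, the entrant therefore follows a solo schedule. By (A2), the conditional probability of marking is at most

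$$|F|\frac\rho n+\frac\rho B\le\frac\mu8.$$

All $j$ accounts thus have newcomers staying at $t$ with probability at most $(\mu/8)^j$.

Let $N_t$ be the number of newcomers who stay at $t$. We have shown that $\mathbb E\binom{N_t}j\le\binom Aj(\mu/8)^j$. If $N_t\ge\mu A/2$, then $\binom{N_t}j/\binom Aj\ge((N_t-j)/A)^j\ge(\mu/4)^j$. Markov's inequality completes the proof. □

**Lemma A3:** *Let $w$ be a positive integer, and put*

$$L=\lceil n\log n\rceil,\qquad S=w\lceil2\rho(1+L/n)\rceil,\qquad v=(S+1)AS\rho/n.$$

*If $v\le1$, then, whether or not payouts are coarse,*

$$q\le A2^{-w}+2^An^{-\mu A/4}+2^Av^{\mu A/8}. \tag{A3}$$

*Proof.* Fix $t$ and let $I=[1,t]\cap(t-L,t]$. An account is *young* if it has a replacement in $I$. Its *last investor* is the one present at $t$.

*Step 1: two exceptional events.* By (A1) and Markov's inequality, after any history in $I$, an account makes $\lceil2\rho(1+L/n)\rceil$ further stays in $I$ with probability at most $1/2$. Iterating, the probability that some account stays more than $S$ times in $I$ is at most $A2^{-w}$.

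An account that is not young can hold a newcomer only if it has gone $L$ dates without replacement. This has probability at most $1/n$, independently across accounts. There are at least $\mu A/4$ such accounts with probability at most $2^An^{-\mu A/4}$.

*Step 2: selecting accounts.* Suppose neither exception occurs and at least $\mu A/2$ newcomers stay at $t$. Then at least $\mu A/4\ge2$ young accounts stay at $t$. The last investor of each has a *first meeting*, the first date on which she and someone else both stay. Group these accounts by that date, and delete one account from each group of size at least two. A set $J$ of at least $\mu A/8$ accounts remains.

For a fixed set $J$, call the last investor of each young account in $J$ *hidden* up to and including her decision at her first meeting. All other investors are *visible*. Let $E_J$ be the event that:

- every account in $J$ is young;
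- no account stays more than $S$ times in $I$;
- each last investor in $J$ has a first meeting in $I$, and a visible investor stays on that date.

The set just constructed satisfies $E_J$. For a group of size at least two, the deleted member is the visible investor. For a group of size one, the other stayer cannot be hidden, or she would belong to the group. By a union bound, it remains to show that $\Pr(E_J)\le v^{|J|}$ for each fixed $J$. We condition on the state at the start of $I$.

*Step 3: a search game with one account.* An observer plays against one account during $I$. The account's replacements and randomization are private, and its last entrant in $I$, if any, begins hidden. Each date proceeds as follows.

1. If the account's investor is visible and stays, this is announced.
2. The observer chooses whether to *probe*.
3. If the hidden investor stays on a probed date, she is *found*. Her stay is announced and she becomes visible.
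4. The observer chooses the payout for an announced stay from $\{0,U(1/A),\dots,U(1)\}$. An unannounced stay receives a private independent copy of $Z_1U(1/A)$.

The observer wins if it finds the hidden investor using at most $AS$ probes, with at most $S$ earlier announcements. We claim that it wins with probability at most $v$.

Generate the last replacement date $b$ first. Take the replacements before $b$ from a separate independent sequence defined on all of $I$. Fix that sequence, the randomization of all investors other than the last entrant, and the randomization of the observer. These determine a reference play in which the last entrant is never installed.

For $0\le i\le S$, let $P_i$ be the first $AS$ dates that the observer would probe if it saw the first $i$ announcements of the reference play and none afterward. In the actual play, until the hidden investor is found, the observer sees exactly those reference announcements that precede $b$. Until then, the hidden investor follows her solo schedule $\mathcal S$. A win therefore requires $\mathcal S$ to meet $\bigcup_iP_i$. This union has at most $(S+1)AS$ dates and is independent of $\mathcal S$, so (A2) proves the claim.

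*Step 4: many accounts.* Let one observer play against all accounts in $J$ at once, and process the moves one at a time. Let $V_i$ be the largest conditional probability of winning game $i$, given the record of that game so far.

The accounts have independent private randomness, so the likelihood of a joint record factors across them. Given the joint record, the law of account $i$'s next message therefore depends only on its own record. Such a message preserves $V_i$ in conditional expectation, and a move by the observer cannot increase $V_i$. Hence $\prod_{i\in J}V_i$ is a supermartingale. It starts at no more than $v^{|J|}$ and ends at the indicator of winning every game.

*Step 5: the market as an observer.* Let the observer simulate the accounts outside $J$, and probe all games exactly when some visible investor stays. It then counts the visible stayers, including those just found, draws a default indicator, and pays the capped payout. When a hidden investor stays alone, her private draw serves as that date's default indicator.

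This reproduces the capped market until the first date on which at least two hidden investors stay and no visible investor does. On $E_J$ there is no such date, there are at most $AS$ probes, and every game is won. Thus $\Pr(E_J)\le v^{|J|}$. □

*Recoveries are rare.* Put $p=e^{-C_1\rho}$. We claim that, for suitable $c,A_0,n_0$,

$$q\le p^2n^{-3}. \tag{A4}$$

In case (a), apply Lemma A3 with $w=\lceil\log_2(n^5/p^2)\rceil$. Then $S=O(\rho^2\log^2n)$, and $v=O(A\rho^5\log^4n/n)\le n^{-\kappa/2}$ for large $n$. Since $A\le n$, the first term of (A3) is at most $p^2n^{-4}$. For large $n$, the other two sum to at most $n^{-\kappa\mu A/32}$. This is also at most $p^2n^{-4}$ if $\kappa\mu A_0/64\ge4$ and $2C_1c\le\kappa\mu/64$.

In case (b), take $c\le1$. If $A\le n^{1/7}$, then $A\rho^5\le n^{6/7}$, and the argument for (a) applies with $\kappa=1/7$. Otherwise Lemma A2 applies with

$$j+1\ge c'\min\{A,n/\rho^2\}\ge c'\min\{A,n^{1/3}\}\ge c'\max\{\rho/c,\ n^{1/7}\},$$

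where $c'>0$ depends only on $\mu$. This gives (A4) for small $c$ and large $n$.

*Crowded dates are rare.* Let $D=\lfloor n^3/p\rfloor$. On $G$, a crowded date after $T$ requires at least $\mu A/2$ newcomers to stay. So, with probability at least $2p-Dq\ge p$, the event $G$ occurs and the capped market has no crowded date in $(T,T+D]$.

Drive the actual and capped markets with the same randomness. They can separate only at a crowded date without a default, so on this event they coincide through $T+D$. From every state, the actual market therefore has no crowded date in $(T,T+D]$ with probability at least $p$.

In the actual market, put $\tau_0=0$, and let $\tau_{i+1}$ be the first crowded date after $\tau_i+T$. Given the past at $\tau_i$, the variable $\min\{\tau_{i+1}-\tau_i,D\}$ has mean at least $pD$. Summed over the indices with $\tau_i<H$, these variables total at most $H+D$. For $H\ge n^3/p$, the expected number of such indices is thus at most $2H/(pD)\le4H/n^3$.

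Each interval $(\tau_i,\tau_{i+1}]$ contains at most $T+1$ crowded dates. For large $n$, the expected number of crowded dates up to $H$ is therefore at most $H/(2n)$.

*Counting stays.* Divide an account's uncrowded dates into stretches. A stretch begins at date $1$, at a replacement, or just after a crowded date. It ends just before the next replacement or crowded date. During a stretch the market agrees with a capped market started from the same state, so the stretch contains at most $\rho$ stays in expectation. The account's expected number of stays up to $H$ is at most

$$\frac H{2n}+\rho\Big(1+\frac Hn+\frac H{2n}\Big)\le\frac{3\rho H}n.$$

This proves (4) with $C=C_1$. □

## Appendix B. Proofs for Section VI

Fix $\theta\in(\underline\theta,1)$. Choose $\eta\in(0,1)$ such that $u=U(1-\eta)$ satisfies $\theta u>1$, and choose $\gamma>0$ with $\mathbb E\,e^{-\gamma(Z_1u-1)}\le1$. A *rally* is a date with $k_t\ge(1-\eta)A$.

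**Lemma B1:** *Let all accounts use buffer rules with the same $h\ge R$. Suppose that, from every state, a rally occurs within $T_0$ dates with probability at least $\pi$. Then, for a constant $C_2=C_2(\theta,U)$,*

$$\limsup_{H\to\infty}(1-\sigma_H)\le C_2\,(T_0/\pi+n)\,e^{-\gamma h}. \tag{B1}$$

*Proof.* At a rally, set $W=0$. On that date and each later one, replace $W$ by $\min\{h,W+Z_tu-1\}$. A *calm period* runs from the rally through the first date on which the updated $W$ is nonpositive.

Call an account committed if it stayed at the rally or has had a replacement since. By induction, throughout the calm period all committed accounts stay, receive at least $Z_tu$, and have $X\ge W$. An account thus redeems during a calm period only until its next replacement, which is at most $n$ times in expectation.

By the maximal inequality, $W$ reaches $h$ during the calm period with probability at least $\theta(1-e^{-\gamma(u-1)})$. Each excursion from $h$ ends the calm period with probability at most $e^{-\gamma h}$. The mean length of a calm period is therefore at least $e^{\gamma h}/C_2$. It is finite because $\theta<1$.

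Divide time into cycles, each a wait for a rally followed by a calm period. Given its past, a cycle contributes at most $T_0/\pi+n$ expected redemptions per account. The calm lengths are independent and identically distributed. By the elementary renewal theorem, the expected number of cycles begun by $H$ is at most $(1+o(1))HC_2e^{-\gamma h}$. □

For the large-market schedule, put

$$M=\lceil n^{1/3}\rceil,\quad \ell=\lceil\log^2n\rceil,\quad s=48M\ell,\quad \Lambda=4M^2\ell,\quad K=\lfloor n/\ell\rfloor.$$

For large $n$ we have $2\ell\le M$ and $2Ms\le K$. Given a function $f:\{0,1\}^\ell\to\{1,\dots,M\}$, define

$$\varphi(x)=x+\ell+f(Z_{x+1},\dots,Z_{x+\ell}).$$

The *path* from $x$ is $x,\varphi(x),\dots,\varphi^s(x)$. Paths from $0\le x<K$ lie in $[0,2K]$ and depend only on $Z_1,\dots,Z_{2K}$.

**Lemma B2:** *One can choose $f$, depending only on $n$, so that for each $\theta\in(0,1)$ the following holds with probability tending to one as $n\to\infty$. Some set $\Gamma\subset[0,2K]$ of at most $K/\Lambda+1$ dates, pairwise more than $\ell$ apart, meets the path from every $x\in[0,K)$.*

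*Proof. Step 1: independent jumps.* Suppose first that the jumps $\varphi(x)-x$ are independent and uniform on $\{\ell+1,\dots,\ell+M\}$. Cover $[0,K)$ by consecutive blocks $[z,z+\Lambda)$. Take two walks that start in one block, and always advance the one behind. Each move then uses a jump that has not been revealed.

The front walk does not move until the gap is at most $\ell+M$, and the gap remains at most $\ell+M$ afterward. From then on, a gap above $\ell$ closes in one move with probability $1/M$. A positive gap of at most $\ell$ becomes a gap above $\ell$ with probability at least $1/2$. So the walks fail to merge within $2M\ell$ further moves with probability at most $(1-1/(2M))^{M\ell}\le e^{-\ell/2}$. Each move advances the front by at most $2M$, so otherwise they merge by date $z+2\Lambda$.

If all pairs merge in this way, all walks from the block have the same first point $g_z$ at or after $z+2\Lambda$, and $g_z<z+2\Lambda+2M$. A walk reaches $g_z$ within $s$ steps if its first $s$ jumps sum to at least $sM/4=3\Lambda$. By Hoeffding's inequality, this fails with probability at most $e^{-s/8}$. The points $g_z$ therefore form a suitable $\Gamma$, except with probability at most $\epsilon_n=n^2e^{-\ell/2}+ne^{-s/8}$.

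*Step 2: choosing $f$.* Call a string in $\{0,1\}^{2K}$ regular if all its windows of length $\ell$ are distinct. For a fixed regular string and a uniformly random $f$, the jumps are as in Step 1. Let $\nu$ be the law of the string when $\theta$ is drawn uniformly from $[0,1]$. By averaging, there is an $f$ for which the regular strings with no suitable $\Gamma$ have $\nu$-measure at most $\epsilon_n$.

For a string $\omega$ with $i$ ones, and for every $\theta$,

$$\theta^i(1-\theta)^{2K-i}\le\binom{2K}i^{-1}=(2K+1)\,\nu(\omega).$$

Two given windows, overlapping or not, agree with probability at most $\max\{\theta,1-\theta\}^\ell$, since each bit of the later window must match an earlier bit. The total failure probability is thus at most

$$(2K+1)\epsilon_n+4K^2\max\{\theta,1-\theta\}^\ell,$$

which tends to zero. □

**Proof of Theorem 2.** Take $h=\Delta\rho/2$ and one of the following two schedules.

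*The random schedule.* Each date is scheduled independently with probability $1/n$. Then $V=1$ in Proposition 1, and Lemma B1 applies with $T_0=1$ and $\pi=n^{-A}$. If $\rho\ge CA\log n$ with $C$ large, (B1) gives (6).

*The tour schedule.* Let $m=\lceil\log_2(2K+1)\rceil$, which is at most $\ell$ for large $n$. An investor starts a *tour* at entry and every $K$ dates thereafter. A tour whose first date is $x+1$ schedules, for each point $y$ of the path from $x$:

1. the dates $y+1,\dots,y+\ell$, from which she computes $\varphi(y)$;
2. the dates $y+2K+1,\dots,y+2K+m$, whose indicators she reads as the binary digits of an integer $d(y)$;
3. the date $y+3K+d(y)$.

Because $U>0$, a stay reveals $Z_t$. The schedule therefore uses only her age and her past observations.

A tour schedules at most $(s+1)(2\ell+1)$ dates and ends within $9K$ dates. At most nine tours are in progress at any time, and at most $1+n/K$ more begin in expectation. Proposition 1 thus applies with

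$$V=V_{\rm tour}=(10+n/K)(s+1)(2\ell+1)=O\big(n^{1/3}\log^6n\big).$$

*Tours produce rallies.* Start from any state at the end of date $0$. Each current investor who survives long enough begins a tour from some $x\in[0,K)$. For large $n$, the set $\Gamma$ of Lemma B2 exists with probability at least $1/2$, and it can be chosen as a function of $Z_1,\dots,Z_{2K}$.

The windows that determine $d(y)$ for $y\in\Gamma$ are disjoint and lie after date $2K$. Their total length is at most $\ell(K/\Lambda+1)\le M$. So, with conditional probability at least $\min\{\theta,1-\theta\}^M$, we have $d(y)=2K-y$ for every $y\in\Gamma$. All surviving investors then stay on date $5K$.

The expected fraction of accounts with a replacement by that date is at most $5/\ell$. For large $n$, this fraction is at most $\eta$ with probability at least $1/2$, independently of the defaults. Lemma B1 therefore applies with

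$$T_0=5K,\qquad\pi=\tfrac14\min\{\theta,1-\theta\}^M.$$

If $h\ge V_{\rm tour}$, then $h\ge M\ell^2$, and (B1) gives (6) for large $n$.

*The choice of schedule.* Use tours if $\Delta\rho/2\ge1+V_{\rm tour}$, and the random schedule otherwise. In the second case, (5) with $C$ large forces $\rho\ge CA\log n$. So (6) holds in both cases. In both cases $h+1+V\le\Delta\rho$, and Proposition 1 gives tolerance $\rho$.

Finally, at $\theta'<\underline\theta$ each stay loses at least $1-\theta'R$ in expectation. By Proposition 1, each investor stays at most $\rho/(1-\theta'R)$ times in expectation. An account has $1+H/n$ investors by date $H$ on average, which gives the last claim. □

**Proof of Corollary 1.** The upper bounds follow from Theorem 2. The lower bound in (ii) is Theorem 1(b). For (i), if $A\le n^{1/7}$ and $\rho\le A\log n$, then $A\rho^5\le n^{7/8}$ for large $n$, so Theorem 1(a) applies with $\kappa=1/8$. In both cases $3\rho/n<1/2$ for large $n$. □

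**Proof of Proposition 2.** Use a buffer rule with $h=\Delta\rho/2$. In case (i), schedule the signal dates. Lemma B1 applies with $T_0=n$ and $\pi=1$.

In case (ii), let $r=\lceil2R\log n\rceil$, and take $C$ large enough that $h>r$. Schedule a date if the investor has observed defaults on all of the preceding $r$ dates and has had no scheduled date among the preceding $n$. From any state, consider the event that:

- $Z_1=Z_{n+1}=1$;
- dates $2,\dots,n$ contain no $r$ consecutive defaults;
- dates $n+2,\dots,n+r+1$ are all defaults.

Since $\theta>1/R$, we have $(1-\theta)^r\le n^{-2}$. The event therefore has probability at least $\theta^2(1-1/n)(1-\theta)^r=n^{-O(1)}$.

On this event, nobody has a scheduled date in $2,\dots,n+r+1$. Date $n+r+2$ is then scheduled for every investor who observed the last $r$ dates. Any younger investor has $X\ge h-r>0$ and also stays, so this date is a rally.

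In both cases $T_0/\pi=n^{O(1)}$, and (B1) gives (6) for $\rho\ge C\log n$ with $C$ large. An investor's scheduled dates are at least $n$ apart whatever the defaults, so $V\le\sum_{i\ge0}(1-1/n)^{in}<2$. The tolerance bound and the bound for $\theta'<\underline\theta$ follow from Proposition 1 as before. □
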